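# How Many Hard Negatives Fit in a Mini-batch? Optimal Guarantees for Negative Mining-aware Mini-batching

Claude

*Autonomous unpublished manuscript*

## Abstract

The NGAME method of Dahiya et al. trains extreme classifiers on mini-batches of clustered data points, so that in-batch negatives tend to be hard. Its guarantee is an additive error bound that assumes a good embedding and a good clustering. This paper removes both assumptions and finds the best possible rate. Call a negative hard if it lies within distance $r$ of its data point, and suppose that at most $k$ embeddings lie within distance $R>r$ of any embedding. We construct random clusters of size at most $C$ that retrieve every hard negative with probability $\Omega(\min\{C/k,\,k^{-1/m}\})$, where $m\ge\lfloor R^2/r^2\rfloor$ is an explicit integer. The constant depends only on $r$, $R$ and a load parameter of the relevance matrix. We show that no batching rule has a better worst-case rate, even with a perfect encoder. We also find the optimal miss rate when $R/r$ is large, and sharpen the original bound under its original hypotheses.

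## 1 Introduction

**Overview**: Extreme classification tags data points with relevant labels drawn from a set of millions. Training contrasts each data point with a few *hard negatives*, which are irrelevant labels embedded close to it. Encoding these labels separately is expensive. NGAME [1] avoids the expense by batching similar data points and taking negatives from the positive labels already in the batch.

**The Existing Guarantee**: Consider $N$ data points and $L$ labels. Suppose that at most an $\epsilon_1$ fraction of relevant pairs are more than $r$ apart, and at most an $\epsilon_2$ fraction of all pairs of data points are $2r$-close but in different clusters. The main theorem of [1] bounds the number $M$ of missed hard negatives by
$$\frac{M}{NL}\le c_1\epsilon_1+c_2\epsilon_2, \tag{1}$$
where $c_1,c_2$ depend on dataset statistics.

**Challenges**: Bound (1) leaves three gaps. First, hard negatives are rare. If each label is hard for at most $k$ data points, then retrieving nothing already gives $M/(NL)\le k/N$, so (1) is informative only for very small errors. Second, small clusters with small $\epsilon_2$ need not exist. Third, $\epsilon_1$ is large while the encoder is still poorly trained.

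**Our Contributions**:

1. We change only the clustering step of NGAME and obtain a guarantee for each individual hard negative, with no condition on $\epsilon_1$, $\epsilon_2$ or the dimension (Theorem 1).
2. We prove that its dependence on cluster size and local density is optimal (Theorem 4). At the scale $R=2r$ used in [1], with $r\le0.44$, the optimal retrieval probability is of order $\min\{C/k,k^{-1/4}\}$.
3. For large $R/r$ and labels with a nearby positive, we obtain miss probability $O((r/R)\sqrt{\log k})$, which is also optimal (Theorems 3 and 4).
4. For unmodified NGAME, we replace (1) by a bound that is never larger and is attained with equality (Theorem 5).

## 2 Related Work

**Negative Mining**: ANCE [2], ASTRA [3] and dynamic indexes [4] fetch negatives from outside the batch. Methods that instead design the batch use bandwidth minimization [5], random walks [6], spectral clustering [7] or graph partitioning [8]. Their analyses relate batches to the loss or describe the sampler. To our knowledge, none guarantees that a given share of the hard negatives is retrieved, so (1) remains the benchmark for this question. Davy et al. [9] optimize the sampling of pairs under a budget on pairs rather than on encoded items.

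**Random Partitions**: The closest geometric results come in two kinds. In a general metric space, the partitions of Mendel and Naor [10] keep an $r$-close pair together with probability $k^{-O(r/R)}$, provided $R\ge8r$ and parts may have $k$ points. Euclidean locality-sensitive hashing [11, 12] has an exponent of order $(r/R)^2$, but its usual guarantee is a power of the total number of points. Theorem 1 gives the exact exponent in terms of $k$, for every cluster size.

**Techniques**: Several ingredients are borrowed.

- The spectral bound on how far a reversible walk travels is Ball's Markov type argument [13].
- Finding small non-expanding sets from a walk that does not spread follows Arora, Barak and Steurer [14].
- Obtaining random partitions from spectral inequalities and multiplicative weights follows Andoni et al. [15]; see also [16].
- Theorem 3 is a local version of the Euclidean partitions of Charikar et al. [17], built with min-wise sampling [18].
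- The lower bounds use the $\mathbb Z/2$-homology covers of Arzhantseva, Guentner and Špakula [19].

The main new step is a Markov type inequality for walks that never visit a vertex of smaller weight than their starting point (Lemma 8). It lets us bound the number of points in a cluster without logarithmic loss. Its averaging over scales is inspired by the logarithmic growth of the triangular projection [20].

## 3 Mini-batching by Representatives

**Notation**: Data point $i\in[N]$ and label $l\in[L]$ have unit-norm embeddings $u_i,v_l\in\mathbb R^D$. If $y_{il}=+1$, we call $i$ a *positive* of $l$. Label $l$ has $q_l\ge1$ positives, and $\bar q$ and $q_{\min}$ are the mean and minimum of the $q_l$. The hard pairs are
$$\mathcal H=\{(i,l): y_{il}=-1,\ \|u_i-v_l\|\le r\}.$$

**Retrieval**: For an integer $C\ge2$, a *$C$-clustering* partitions $[N]$ into sets of size at most $C$. It *retrieves* $(i,l)\in\mathcal H$ if the cluster of $i$ contains a positive of $l$. We write $M$ for the number of hard pairs not retrieved. Merging clusters into mini-batches, as NGAME does, never loses a retrieved pair. Our lower bounds apply to whole mini-batches if $C$ is read as the batch size.

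**Label Load**: The *load* $\lambda$ is the least integer such that every label can be assigned to one of its positives, called its *owner*, with no data point owning more than $\lambda$ labels. A maximum flow computation finds such an assignment. Splitting each label equally among its positives and using integrality of flows gives
$$\lambda\le\lceil\Lambda\rceil,\qquad \Lambda:=\max_j\sum_{l:\,y_{jl}=+1}\frac1{q_l}.$$
If all data points have equally many labels and all labels equally many positives, then $\Lambda=L/N$.

**The Algorithm**: NGAME always clusters a data point by its own embedding. We sometimes cluster it by the embedding of a label it owns. It then brings that label to the data points for which the label is hard, however poor the encoder is.

> **Algorithm 1** (replaces the clustering step of NGAME)
> 1. Assign every label an owner, with load $\lambda$.
> 2. Draw a partition of the $N+L$ data points and labels into parts of size at most $C$, using Proposition 7 in the appendix.
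> 3. Each data point independently picks a *representative*: each label it owns with probability $1/(2\lambda)$, and itself otherwise.
> 4. Cluster together the data points whose representatives lie in the same part.

The guarantee below needs only one encoded label per data point.

## 4 Theoretical Analysis

All proofs are in Appendix A. Throughout, $0<r<R\le\sqrt7/2\approx1.32$. For comparison, orthogonal embeddings are at distance about $1.41$.

**Definition 1 (Density).** The embedding has *$R$-density at most $k$* if each of the $N+L$ embeddings has at most $k$ of them, counted with multiplicity and including itself, within distance $R$.

**Definition 2 (Depth).** Let $\rho=1-r^2/2$ and $\kappa=1-R^2/2\ge1/8$ be the cosine similarities at distances $r$ and $R$. Put $\tau=\ln\kappa/\ln\rho$. The *depth* $m=\lceil\tau\rceil-1$ is the largest integer with $\rho^m>\kappa$.

Bernoulli's inequality gives $m\ge\lfloor R^2/r^2\rfloor\ge1$.

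**Theorem 1 (Unconditional Negative Mining Guarantee).** *There is a constant $c=c(r,R)>0$ with the following property. For every dataset, every embedding of $R$-density at most $k$ and every $C\ge2$, Algorithm 1 returns a $C$-clustering such that*
$$\Pr[(i,l)\text{ is retrieved}]\ \ge\ p:=\frac c\lambda\,\min\Big\{\frac Ck,\ k^{-1/m}\Big\}\qquad\text{for every }(i,l)\in\mathcal H .$$
*For fixed $r,R$ it uses polynomially many arithmetic operations.*

In particular, for a fixed embedding, $\lceil p^{-1}\ln(|\mathcal H|/\varepsilon)\rceil$ independent clusterings retrieve all hard negatives with probability at least $1-\varepsilon$.

**Corollary 2.** *Let $R=2r$, $r\le0.44$ and $\lambda=1$. If $C\ge k^{3/4}$, every hard negative is retrieved with probability at least $c\,k^{-1/4}$.*

When $R/r$ is large, retrieval can be made almost certain.

**Theorem 3 (High-recall Guarantee).** *Let $R>2r$, let the $R$-density be at most $k$, and let $C\ge k\ge2$. There is a random $C$-clustering under which every hard pair whose label has a positive within distance $r$ is missed with probability at most*
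$$\frac{9r\sqrt{\ln k}}{R-2r}.$$

Neither rate can be improved. Call an instance *perfect* if $N=L$, label $i$ is relevant to data point $i$ alone, $u_i=v_i$ for all $i$, and $\mathcal H\neq\emptyset$. Perfect instances have $\epsilon_1=0$ and $\lambda=1$.

**Theorem 4 (Optimality).** *Fix $r$, $R$ and $C\ge2$.*

*(a) For every integer $k\ge4$ there is a perfect instance of $R$-density at most $k$ on which every $C$-clustering retrieves at most a fraction $12\min\{C/k,k^{-1/m}\}$ of $\mathcal H$.*

*(b) If $k\ge2^{22}$ and $\log_2k\le\tau\le k$, there is a perfect instance of $R$-density at most $k$ on which every $C$-clustering misses at least a fraction $r\sqrt{\ln k}/(20R)$ of $\mathcal H$.*

So the best worst-case recall grows linearly in $C$ until $C\approx k^{1-1/m}$. Beyond that point, larger batches gain only a constant factor.

The next result applies to any clustering, including the one NGAME uses.

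**Theorem 5 (Sharp Form of the NGAME Bound).** *Consider a $C$-clustering satisfying the hypotheses of (1), and let $h=\frac12\big(C+\sqrt{C^2+4\epsilon_2N^2}\big)$. Then*
$$\frac M{NL}\le\frac{\bar q}{q_{\min}}\cdot\frac{\min\{h,\,N-q_{\min}\}}N\,\epsilon_1+\frac{\Lambda N}L\,\epsilon_2 .$$
*The two coefficients are at most $c_1$ and $c_2$ respectively. For $r<1/\sqrt2$, equality holds on instances with $\epsilon_1,\epsilon_2>0$.*

In the regular case of Section 3, the bound $\epsilon_1+\epsilon_2$ of [1] improves to $(C/N+\sqrt{\epsilon_2})\,\epsilon_1+\epsilon_2$.

The convergence theorem of [1] uses full-batch steps and has an error floor proportional to (1). Since Theorem 1 covers every pair, standard importance weighting [21, 22] removes both restrictions for losses supported on hard pairs. As in [1], the clustering is refreshed at each step.

**Corollary 6 (Convergence without an Error Floor).** *Let $\mathcal L(\theta)=\frac1N\sum_{y_{il}=-1}\ell_{il}(\theta)$ be $H$-smooth, with $\mathcal L(\theta^0)-\inf\mathcal L\le\Delta$. Suppose that $\|\nabla\ell_{il}\|\le G$, that $\nabla\ell_{il}=0$ whenever $(i,l)$ is not hard, and that the $R$-density stays at most $k$. Then $T$ steps of importance-weighted SGD, each on a single cluster from Algorithm 1, give*
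$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le kG\sqrt{\frac{2H\Delta}{pT}} .$$

## 5 Conclusions and Future Work

At bounded label load, the worst-case recall of in-batch negative mining is $\Theta(\min\{C/k,k^{-1/m}\})$, whatever the quality of the encoder.

These results are theoretical, and we report no experiments. The constant $c(r,R)$ is explicit but very small, so Theorem 1 should be read as a statement about rates. The constant becomes polynomial when larger clusters are allowed (end of Appendix A.1). Algorithm 1 needs the neighbour graph and is heavier than balanced $k$-means. We do not claim that the factor $1/\lambda$ is optimal. The instances in Theorem 4 have very large $N$ and $D$, so better rates may hold when these are restricted.

## Appendix A: Full Proofs

### A.1 Proof of Theorem 1: Every Hard Negative Is Retrieved

Define the following constants, which depend only on $r$ and $R$:
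$$\gamma=\rho^m-\kappa>0,\qquad J=\lceil2m/\gamma\rceil,\qquad Q=\lceil12m/\gamma\rceil,\qquad a=\tfrac\gamma4\,Q^{-(J+1)(m-1)} .$$
Let $b=\lfloor C/2\rfloor\ge C/3$ and $\Phi(n)=n^{1/m}+n/b$. The function $\Phi$ is increasing and concave. Put
$$\delta=\frac a{8m\,\Phi(k)}\ \ge\ \frac a{32m}\min\Big\{\frac Ck,k^{-1/m}\Big\}.$$

Let $V$ be the disjoint union of the data points and labels, and let $f(x)$ be the embedding of $x\in V$. We may assume $k\le|V|$. Let $E$ be the set of unordered pairs of distinct elements whose embeddings are within distance $r$. We call these pairs edges. Let $B(x)=\{y:\langle f(x),f(y)\rangle\ge\kappa\}$, so that $|B(x)|\le k$.

**Proposition 7.** *One can compute in polynomial time a list of partitions of $V$ into parts of size at most $C$ such that every edge lies inside a part in at least a fraction $\delta/8$ of the partitions.*

Algorithm 1 draws uniformly from this list.

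*Proof (of Theorem 1).* Different data points have different representatives, so clusters have size at most $C$. Let $(i,l)\in\mathcal H$ and let $j$ be the owner of $l$. Then $j\ne i$, since $y_{il}=-1$. Let $\mathcal A_{il}$ be the event that $i$ represents itself, $j$ picks $l$, and the edge $\{i,l\}$ lies inside a part. These three conditions are independent, so
$$\Pr[\mathcal A_{il}]\ge\frac12\cdot\frac1{2\lambda}\cdot\frac\delta8 .$$
On $\mathcal A_{il}$, the points $i$ and $j$ share a cluster. The theorem follows with $c=a/(1024m)$. ∎

*Proof (of Corollary 2).* We know that $m\ge4$. With $x=r^2/2\le0.1$ we have $\rho^5\le1-5x+10x^2\le1-4x=\kappa$. Hence $m=4$. ∎

We prove Proposition 7 in three steps.

1. Under any edge weights, a random walk has a constant chance of ending near its start without visiting a lighter vertex.
2. This forces some set of at most $C$ vertices to contain a $\delta$ share of its own weight.
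3. Such sets can be assembled into partitions that serve every edge.

In Steps 1 and 2, $\mu$ is an arbitrary probability distribution on $E$. Write
$$w(x,y)=\mu(\{x,y\}),\qquad w(U,T)=\sum_{x\in U,\,y\in T}w(x,y),\qquad \pi(U)=w(U,V),$$
so that $\pi(V)=2$. Discard edges and vertices of weight zero. Let $X_0,X_1,\dots$ be the walk with transition probabilities $P(x,y)=w(x,y)/\pi(x)$. Define $V_x=\{y:\pi(y)\ge\pi(x)\}$ and
$$\psi(x)=\Pr\big[X_1,\dots,X_m\in V_x\text{ and }X_m\in B(x)\ \big|\ X_0=x\big].$$

#### Step 1: Walks That Stay Heavy and End Close

**Lemma 8.** $\sum_x\pi(x)\psi(x)\ge a$.

*Proof.* We build an auxiliary walk that usually stays heavy, show that it often ends close to its start, and compare it with $X$.

*The auxiliary walk.* Order $V$ by increasing $\pi$, breaking ties arbitrarily. Each edge $e$ then has a lower endpoint $e^-$ and an upper endpoint $e^+$. Define two Markov kernels on edges, both preserving $\mu$.

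- $\Pi$ keeps $e^-$ and redraws the edge from $\mu$ conditioned on that lower endpoint. It is an orthogonal projection on $L^2(\mu)$.
- $K$ keeps $e^+$ and applies the kernel of Lemma 10, with parameters $Q,J$, to $\mu$ conditioned on that upper endpoint. These edges are ordered by their lower endpoints.

Applying Lemma 10 block by block gives a positive semidefinite contraction $\bar K$ that fixes all functions of $e^+$ and satisfies $\|K-\bar K\|\le1/J$.

Draw $e_1\sim\mu$. Obtain $e_{s+1}$ from $e_s$ using $K$ for odd $s$ and $\Pi$ for even $s$. Put $Y_0=e_1^-$, and for $s\ge1$ put $Y_s=e_s^+$ if $s$ is odd and $Y_s=e_s^-$ if $s$ is even. Then $e_s=\{Y_{s-1},Y_s\}$, and each $e_s$ has law $\mu$.

*It often ends close.* The functions $f^\pm(e)=f(e^\pm)$ are unit vectors in $L^2(\mu;\mathbb R^D)$. They satisfy
$$\langle f^-,f^+\rangle\ge\rho,\qquad \Pi f^-=f^-,\qquad \bar Kf^+=f^+ .$$
By the Markov property,
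$$\mathbb E\langle f(Y_0),f(Y_m)\rangle=\langle f^-,\,K\Pi K\cdots f^\pm\rangle ,$$
with $m-1$ alternating factors, where the last vector is $f^+$ for odd $m$ and $f^-$ for even $m$. Let $\zeta$ be the same expression with $\bar K$ in place of $K$. All factors are contractions, so the two differ by at most $m/J$.

We claim that $\zeta\ge\rho^m$. Let $W=\Pi\bar K^{1/2}$. Then $WW^*=\Pi\bar K\Pi$, $Wf^+=\Pi f^+$ and $\langle f^-,Wf^+\rangle\ge\rho$.

If $m=2n$, Jensen's inequality for the spectral measure of $WW^*$ gives
$$\zeta=\langle f^-,(WW^*)^nf^-\rangle\ge\|W^*f^-\|^{2n}\ge\langle W^*f^-,f^+\rangle^{2n}\ge\rho^m .$$

If $m=2n+1$, consider the self-adjoint contraction $S(g,g')=(Wg',W^*g)$ and the unit vector $z=(f^-,f^+)/\sqrt2$. Then
$$\zeta=\langle f^-,(WW^*)^nWf^+\rangle=\langle z,S^mz\rangle,\qquad\langle z,Sz\rangle\ge\rho .$$
By the spectral theorem it suffices to show that
$$t^m\ge\rho^m+m\rho^{m-1}(t-\rho)\qquad\text{for all }t\in[-1,1]. \tag{2}$$
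On $[0,1]$ this is convexity. On $[-1,0]$ the left side is concave, so only $t=-1$ remains. There (2) reads $(m-1)\rho^m+m\rho^{m-1}\ge1$. This is an equality for $m=1$. For $m=3$ it follows from $\rho>\kappa^{1/3}\ge1/2$. For $m\ge5$ the left side is at least $(2m-1)\kappa>1$. The claim follows.

Hence $\mathbb E\langle f(Y_0),f(Y_m)\rangle\ge\rho^m-m/J\ge\kappa+\gamma/2$. Inner products are at most $1$ and $\kappa>0$, so
$$\Pr[Y_m\in B(Y_0)]\ge\gamma/2 .$$

*Comparison with $X$.* Let $\pi_s$ be the law of $Y_s$. Call a trajectory *good* if

- $Y_m\in B(Y_0)$;
- $Y_{s+1}$ is not below $Y_{s-1}$, for every odd $s<m$;
- $\pi_s(Y_s)\ge\pi(Y_s)/Q$, for every $1\le s<m$.

For each $s$, the second condition fails with probability at most $1/Q$ by Lemma 10(ii). The third fails with probability at most $\sum_y\pi(y)/Q=2/Q$. So the trajectory is good with probability at least $\gamma/2-3m/Q\ge\gamma/4$.

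On a good trajectory $(y_0,\dots,y_m)$, the even-indexed vertices never descend, and each odd-indexed vertex is above its predecessor. All its vertices therefore lie in $V_{y_0}$. Its first edge has probability $\pi(y_0)P(y_0,y_1)$. By Lemma 10(i) and the definition of $\Pi$, each later transition has probability at most
$$Q^J\,\frac{w(y_s,y_{s+1})}{\pi_s(y_s)}\le Q^{J+1}P(y_s,y_{s+1}).$$
Summing over good trajectories gives $\gamma/4\le Q^{(J+1)(m-1)}\sum_x\pi(x)\psi(x)$. ∎

#### Step 2: Finding a Small Dense Set

Call a set $A$ *dense* if $|A|\le C$ and $w(A,A)>\delta\,\pi(A)$.

**Lemma 9.** *A dense set exists and can be found in polynomial time.*

*Proof.* Fix $x$. Put $n=n_x=\pi(B(x))/\pi(x)\ge1$ and $\eta=2\delta\Phi(n)$. Define sets backwards by
$$T_m=B(x)\cap V_x,\qquad T_{s-1}=\{y\in V_x:P(y,T_s)>\eta\}\quad(s=m,\dots,1).$$
For each $s$, choose $U_s\subseteq T_{s-1}$ of size $\min\{b,|T_{s-1}|\}$, and split $T_s$ into $\lceil|T_s|/b\rceil$ blocks of size at most $b$. The *candidates* are the sets $U_s\cup T'$, where $T'$ is a block of $T_s$, over all $s$ and $x$. There are at most $m|V|^2$ of them, each of size at most $C$. Suppose that none is dense.

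We show by downward induction on $s$ that
$$\pi(T_{s-1})\le\pi(T_s)/\Phi(n). \tag{3}$$
Since $\Phi(n)>1$, the earlier cases give $\pi(T_s)\le\pi(T_m)\le n\pi(x)$. As $T_s\subseteq V_x$, this implies $|T_s|\le n$. So $T_s$ has at most $1+n/b\le\Phi(n)$ blocks, and
$$\eta\,\pi(U_s)\le w(U_s,T_s)\le\sum_{T'}w(U_s\cup T',U_s\cup T')\le\delta\Phi(n)\pi(U_s)+\delta\pi(T_s).$$
It follows that
$$\pi(U_s)\le\frac{\pi(T_s)}{\Phi(n)}\le\frac{n\,\pi(x)}{\Phi(n)}<b\,\pi(x).$$
As $U_s\subseteq V_x$, we get $|U_s|<b$. Therefore $U_s=T_{s-1}$, which proves (3).

By (3), $\pi(T_0)\le n\pi(x)/\Phi(n)^m<\pi(x)$, so $x\notin T_0$. Any walk counted by $\psi(x)$ must then have a step $s$ with $X_{s-1}\in V_x\setminus T_{s-1}$ and $X_s\in T_s$. For each $s$ this has probability at most $\eta$. Thus $\psi(x)\le2m\delta\Phi(n_x)$.

Each vertex lies in at most $k$ balls, so $\sum_x\pi(x)n_x=\sum_x\pi(B(x))\le2k$. Lemma 8 and Jensen's inequality for the distribution $\pi/2$ now give
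$$a\le2m\delta\sum_x\pi(x)\Phi(n_x)\le4m\delta\,\Phi(k)=a/2 .$$
This is a contradiction, so some candidate is dense. ∎

#### Step 3: From Dense Sets to Partitions

*Proof (of Proposition 7).* Assume $E\neq\emptyset$, and take any positive edge weights. Normalize them, find a dense set $A$, make it a part, and delete it together with all edges that touch it. The deleted weight is at most $\pi(A)$, and the weight inside $A$ is $w(A,A)/2\ge\delta\pi(A)/2$. Repeat until no edge remains, and make the leftover vertices singletons. The resulting partition keeps at least a fraction $\delta/2$ of the total weight inside its parts.

Now start with weight $1$ on every edge and run $n_0=\lceil8\delta^{-1}\ln(2|E|)\rceil$ rounds. In each round, compute such a partition and halve the weights of the edges it keeps. Each round multiplies the total weight by at most $1-\delta/4$. An edge kept $n_e$ times therefore satisfies
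$$2^{-n_e}\le|E|\,e^{-\delta n_0/4}\le e^{-\delta n_0/8},$$
so $n_e\ge\delta n_0/8$. For fixed $r,R$ we have $1/\delta=O(|V|)$, so the running time is polynomial. ∎

**A Polynomial Constant for Larger Clusters**: Suppose that at most $C$ embeddings lie within distance $mr$ of any embedding. Redefine $V_x$ as the set of vertices within distance $mr$ of $x$, which an $m$-step walk from $x$ cannot leave. Inequality (2) also holds for even $m$, by convexity. Applied to the self-adjoint operator $P$, it gives $\mathbb E\langle f(X_0),f(X_m)\rangle\ge\rho^m$ for $X_0\sim\pi/2$. So Lemma 8 holds with $a=2\gamma$. In Lemma 9, the sets $T_{s-1}\cup T_s\subseteq V_x$ can serve as candidates and give (3) directly. Theorem 1 then holds with $c=\gamma/(512m)$.

### A.2 Proof of Theorem 3: Near-certain Retrieval

Join two data points if they are within distance $2r$. If $(i,l)$ is hard and $j$ is a positive of $l$ within distance $r$ of it, then $i$ and $j$ are joined. It suffices to bound the probability that a joined pair $i,j$ is separated.

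If $R\ge2rk$, a connected set of $k+1$ points would violate the density bound. The connected components then form a $C$-clustering that separates no joined pair. So assume $1/k<2r/R$.

Put $\sigma=4\sqrt{\ln k}/(R-2r)$. Let $\Omega_i\subset\mathbb R^{D+1}$ be the region under the density of $\mathcal N(\sigma u_i,I)$. Draw independent uniform points from $\bigcup_i\Omega_i$, and let $\chi(i)$ be the index of the first one in $\Omega_i$.

For data points $i,i'$ at distance $d$, the two Gaussians have total variation distance $t=\Pr[|\mathcal N(0,1)|\le\sigma d/2]$. Hence
$$\Pr[\chi(i)=\chi(i')]=\frac{\operatorname{vol}(\Omega_i\cap\Omega_{i'})}{\operatorname{vol}(\Omega_i\cup\Omega_{i'})}=\frac{1-t}{1+t},$$
which gives
$$\Pr[\chi(i)\ne\chi(i')]\le2t\le0.8\,\sigma d,\qquad\Pr[\chi(i)=\chi(i')]\le1-t\le e^{-\sigma^2d^2/8}.$$

Delete the joins whose endpoints have different values of $\chi$. Use the remaining components as clusters, breaking those larger than $C$ into singletons.

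At most $k$ data points have distance in $(R-2r,R]$ from $i$. Each shares the value $\chi(i)$ with probability at most $k^{-2}$. If none does, the component of $i$ stays within distance $R-2r$ of $i$, because a path leaving that ball must enter this shell. The component then has at most $k\le C$ points. So $i$ and $j$ are separated with probability at most
$$1.6\,\sigma r+\frac1k\le\frac{(6.4\sqrt{\ln k}+2)\,r}{R-2r}\le\frac{9r\sqrt{\ln k}}{R-2r}. \qquad∎$$

### A.3 Proof of Theorem 4: No Batching Rule Does Better

**From Euclidean Sets to Instances**: For a finite family $\mathcal X$ of Euclidean points, the Gaussian kernel $\rho^{\|x-y\|^2}$ is positive semidefinite. It is therefore the Gram matrix of a family of unit vectors. Place one data point and its label at each vector. Two of these vectors are within distance $r$ exactly when $\|x-y\|^2\le1$, and within distance $R$ exactly when $\|x-y\|^2\le\tau$.

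Let the *unit graph* of $\mathcal X$ join points at distance at most $1$. The fraction of $\mathcal H$ retrieved equals the fraction of its edges that lie inside clusters. The $R$-density is twice the largest number of points within distance $\sqrt\tau$ of a point.

**The Homology Cover**: For all $d,g\ge3$ there is a finite simple $d$-regular graph $\Gamma$ of girth at least $g$ [23]. Fix a vertex $o$. Following [19], let $Z\subseteq\{0,1\}^{E(\Gamma)}$ consist of the edge sets $z$ whose degree vector modulo $2$ is $\mathbf 1_o+\mathbf 1_{\omega(z)}$ for some vertex $\omega(z)$. This vertex is unique, and it may equal $o$. Let $\tilde\Gamma$ join the points of $Z$ at Hamming distance $1$. We need three facts.

1. If $z,z'\in Z$ have Hamming distance $1\le s<g$, then $z\oplus z'$ is a path of length $s$ from $\omega(z)$ to $\omega(z')$. Indeed, it is a nonempty forest in which only these two vertices can have odd degree.
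2. Consequently, at most $d(d-1)^{s-1}$ points of $Z$ lie at Hamming distance $s$ from a given point, for $1\le s<g$.
3. $\tilde\Gamma$ is $d$-regular, since the neighbours of $z$ arise by flipping an edge at $\omega(z)$. Its girth is at least $g$, since $\omega$ maps a cycle to a closed non-backtracking walk in $\Gamma$.

*Proof of (a).* First take $\lfloor k/2\rfloor$ coincident points. The retrieved fraction is at most $(C-1)/(\lfloor k/2\rfloor-1)\le5C/k$. It remains to give an instance with fraction at most $12k^{-1/m}$, since we may use whichever instance has the smaller bound.

Let $d=\lfloor(k/4)^{1/m}\rfloor$. If $d\le2$, then $12k^{-1/m}>1$ and the first instance suffices. Otherwise take the cover with $g>\max\{C,m+1\}$.

A small perturbation handles the boundary case $\tau=m+1$. For $\alpha>0$, obtain $F(z)$ from $z$ by changing the coordinates of the edges at $\omega(z)$ from $0$ to $\alpha$ and from $1$ to $1-\alpha$. Neighbours in $\tilde\Gamma$ now have squared distance
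$$\beta=(1-2\alpha)^2+2(d-1)\alpha^2=1-4\alpha+O(\alpha^2).$$
By fact 1, points at Hamming distance $m+1\ge2$ have squared distance at least
$$m-1+2(1-\alpha)^2\ge m+1-4\alpha ,$$
which exceeds $(m+1)\beta$ for small $\alpha$. By continuity, for small $\alpha$ all pairs at larger Hamming distance also exceed $(m+1)\beta$, and all non-neighbours exceed $\beta$.

Take $\mathcal X=F(Z)/\sqrt\beta$. Its unit graph is $\tilde\Gamma$. Since $\tau\le m+1$, balls of radius $\sqrt\tau$ reach only Hamming distance $m$. By fact 2, the $R$-density is at most
$$2\Big(1+d\sum_{s=0}^{m-1}(d-1)^s\Big)\le2(1+d^m)\le k .$$
Every cluster induces a forest, because $C<g$. So at most $|Z|$ of the $d|Z|/2$ edges lie inside clusters. Finally, $d\ge\frac34(k/4)^{1/m}\ge\frac3{16}k^{1/m}$, so $2/d\le12k^{-1/m}$. ∎

*Proof of (b).* Let $t=\lceil4\sqrt{\tau/\log_2k}\,\rceil$, so that $4\le t\le5\sqrt{\tau/\log_2k}\le5\sqrt k$. Let $s=2+\frac18\log_2k$. Take the cover with $d=3$ and $g>\max\{C,s\}$.

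Scale $Z$ by $t$ and subdivide each edge of $\tilde\Gamma$ into $t$ unit segments. Let $\mathcal X$ be the resulting set of integer points. Two of them are within distance $1$ exactly when they are consecutive on a subdivided edge.

Round each point to a nearest endpoint of its edge. This moves it by at most $t/2$, and each endpoint receives at most $1+3t/2\le2t$ points. Points within distance $\sqrt\tau$ of each other round to elements of $Z$ at Hamming distance at most
$$(\sqrt\tau/t+1)^2\le2\tau/t^2+2\le s .$$
By fact 2, the $R$-density is at most $2\cdot2t\cdot3\cdot2^s\le240\,k^{5/8}\le k$.

The unit graph has $3t|Z|/2$ edges and $3t|Z|/2-|Z|/2$ vertices. Clusters induce forests, so at least $|Z|/2$ edges are cut. The missed fraction is therefore at least
$$\frac1{3t}\ge\frac1{15}\sqrt{\frac{\log_2k}\tau}\ge\frac{r\sqrt{\ln k}}{20R}.$$
The last step uses $\tau\le2.4R^2/r^2$, which follows from $x\le-\ln(1-x)\le2.4x$ on $[0,7/8]$. ∎

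### A.4 Proof of Theorem 5: Sharpening the Original Bound

Let $M_l$ be the number of missed hard pairs with label $l$. Their data points are pairwise within distance $2r$, and each cluster contains at most $C$ of them. So $M_l(M_l-C)\le\epsilon_2N^2$, which gives $M_l\le h$. Also $M_l\le N-q_{\min}$.

Let $F_j$ count the data points within distance $2r$ of $j$ that lie in other clusters, so that $\sum_jF_j\le\epsilon_2N^2$. If $j$ is a positive of $l$ within distance $r$ of it, then $M_l\le F_j$ by the triangle inequality, as in [1]. At most $\epsilon_1\bar qL$ relevant pairs are farther apart than $r$. Therefore
$$M=\sum_{(j,l):\,y_{jl}=+1}\frac{M_l}{q_l}\le\frac{\epsilon_1\bar qL}{q_{\min}}\min\{h,N-q_{\min}\}+\Lambda\,\epsilon_2N^2 ,$$
which is the stated bound.

**Comparison with (1)**: The constants of [1] are
$$c_1=\frac{\bar q(\mu_1+\sigma_1\sqrt L)}N,\qquad c_2=\frac{(\bar p+\sigma_2\sqrt N)N}{q_{\min}L}.$$
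Here $\mu_1,\sigma_1$ are the mean and standard deviation of $(N-q_l)/q_l$, and $\bar p,\sigma_2$ are those of the number $p_j$ of labels relevant to $j$. The largest of $n$ numbers is at most their mean plus $\sqrt n$ standard deviations. Hence
$$c_1\ge\frac{\bar q(N-q_{\min})}{Nq_{\min}},\qquad c_2\ge\frac{N\max_jp_j}{q_{\min}L}\ge\frac{\Lambda N}L .$$

**Equality**: Let $N=L$, with label $i$ relevant to data point $i$ alone. Choose a multiple $h_0\ge2C$ of $C$ and an integer $1\le n\le N-h_0$. Place $h_0$ data points, their labels and $n$ further labels at one unit vector. Place the other data points at orthonormal vectors orthogonal to it, and each remaining label at its own data point. Let the $h_0$ points fill $h_0/C$ clusters. Then
$$\epsilon_1=\frac nN,\qquad\epsilon_2=\frac{h_0(h_0-C)}{N^2},\qquad h=h_0,\qquad M=nh_0+h_0(h_0-C),$$
and the bound is an equality. ∎

### A.5 Proof of Corollary 6: Convergence

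Let $p_{il}=\Pr[\mathcal A_{il}]\ge p$, which can be computed from the list of partitions and the owners. Put
$$g_i=\sum_{l:\,(i,l)\in\mathcal H}\frac{\mathbf 1[\mathcal A_{il}]}{p_{il}}\,\nabla\ell_{il}.$$
The sum has at most $k$ terms, each of $L^2$ norm at most $G/\sqrt p$. So $\mathbb E\|g_i\|^2\le\sigma^2:=k^2G^2/p$.

Let $A$ be the cluster of a uniformly random data point, and step along $g=|A|^{-1}\sum_{i\in A}g_i$. This uses only pairs retrieved in $A$. Each cluster is chosen with probability $|A|/N$, so $\mathbb Eg=\nabla\mathcal L$. Jensen's inequality gives $\mathbb E\|g\|^2\le\sigma^2$. With step size $\eta$, smoothness gives
$$\mathbb E\mathcal L(\theta^{t+1})\le\mathbb E\mathcal L(\theta^t)-\eta\,\mathbb E\|\nabla\mathcal L(\theta^t)\|^2+H\eta^2\sigma^2/2 .$$
Sum over $t<T$ and take $\eta=\sqrt{2\Delta/(HT\sigma^2)}$. ∎

### A.6 Supporting Result

The following lemma gives a Markov kernel that rarely moves down and yet is close to a positive semidefinite operator.

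**Lemma 10 (Ordered Resampling).** *Let $\nu$ be a probability distribution with full support on a finite totally ordered set $I$, and let $Q\ge2$ and $J\ge1$ be integers. There are a Markov kernel $K$ preserving $\nu$ and a positive semidefinite contraction $\bar K$ on $L^2(\nu)$ fixing the constants such that*

*(i) $K(x,x')\le Q^J\nu(x')$ for all $x,x'$;*

*(ii) a step from $x\sim\nu$ moves strictly down with probability at most $1/Q$;*

*(iii) $\|K-\bar K\|\le1/J$.*

*Proof.* We first work on $[0,1)$ with Lebesgue measure, writing points in base $Q$. Let $E_j$ be conditional expectation given the first $j$ digits. Let $U_j$ be the unitary operator induced by adding $1$ modulo $Q$ to digit $j$. Put
$$K_0=\frac1J\sum_{j=1}^JU_jE_j,\qquad\bar K_0=\frac1J\sum_{j=1}^JE_{j-1}.$$

The operator $K_0$ is the Markov kernel that picks $j$ uniformly, increments digit $j$ modulo $Q$, and redraws all later digits. It preserves Lebesgue measure and has transition density at most $Q^J$. It moves up unless digit $j$ equals $Q-1$, which has probability $1/Q$ from a uniform start. The operator $\bar K_0$ is an average of orthogonal projections that fix the constants.

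Since $U_jE_{j-1}=E_{j-1}$, we have
$$K_0-\bar K_0=\frac1J\sum_{j=1}^JU_j(E_j-E_{j-1}).$$
The projections $E_j-E_{j-1}$ have mutually orthogonal ranges, and $U_j$ maps the $j$-th range isometrically onto itself. The sum therefore has norm at most $1$, so $\|K_0-\bar K_0\|\le1/J$.

Finally, let $\varphi:[0,1)\to I$ be the nondecreasing map that carries Lebesgue measure to $\nu$. Let $\iota g=g\circ\varphi$, an isometry from $L^2(\nu)$ into $L^2[0,1)$. Set $K=\iota^*K_0\iota$ and $\bar K=\iota^*\bar K_0\iota$. The kernel $K$ lifts $x$ to a uniform point of $\varphi^{-1}(x)$, applies $K_0$, and then applies $\varphi$. It preserves $\nu$, and $\bar K$ is a positive semidefinite contraction fixing the constants. The density bound gives (i), monotonicity of $\varphi$ gives (ii), and the isometry gives (iii). ∎
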